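# Hybrid functional and vector principal components from sparse curves: efficiency bounds and the smoothness threshold for root-$n$ estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis of hybrid functional and vector data when each curve is measured with noise at a fixed number, at least two, of independent random times. The mean and the design densities are unknown. We assume bounded fourth moments, design densities bounded away from zero and infinity, and a simple eigenvalue of fixed index. Let $s$ and $\beta$ be the Hölder exponents of the covariance kernel and of the design densities. If $s+\min(s,\beta)>1/2$, the eigenvalue, the vector loadings and smooth linear functionals of the principal component have root-$n$ consistent, asymptotically normal estimators that use neither exponent. If $s+\min(s,\beta)<1/2$, no estimator of the leading eigenvalue or its loadings is uniformly root-$n$ consistent. Above the threshold, our estimators attain the semiparametric efficiency bound at nondegenerate Gaussian laws, and at laws with bounded curves and independent errors having a positive continuous density.

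**KEYWORDS:** functional data analysis, multiple data modalities, principal component analysis, semiparametric efficiency, sparse design, U-statistics

## 1 | INTRODUCTION

Clinical studies often record several curves and a vector of scalar variables for each subject. Jang [1] combined them into one random element of a Hilbert space and developed a principal component analysis of hybrid functional and vector data (HFV-PCA). Following Happ and Greven [2], his procedure reduces the two parts to $L$ and $J$ principal components (PCs) and then diagonalizes the covariance matrix of their scores.

The main asymptotic result for this procedure [1, Theorem 6] bounds the distance from the estimators to their truncated targets. For the $m$th eigenvalue and hybrid PC it gives

$$|\hat\lambda_m-\tilde\lambda_m|=O_p(L\varrho_n),\qquad \|\hat\xi_m-\tilde\xi_m\|=O_p(L^{3/2}\varrho_n),\qquad \varrho_n=\max(n^{-1/2},\Delta_L^yc_n^y,\Delta_J^xc_n^x).\tag{1}$$

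Here $\Delta_L^y,\Delta_J^x$ are inverse marginal eigengaps and $c_n^y,c_n^x$ are the rates of the marginal covariance estimators. For sparse curves the rate quoted is $c_n^y=n^{-1/2}h^{-2}$, with bandwidth $h\to0$. The theorem also requires exact inner products with each curve, which sparse measurements do not provide. The truncation error is shown to vanish, but without a rate [1, Theorem 5].

More is known for a single data modality. Root-$n$ theory for complete curves is classical [3]. For sparse curves, the smoothing method of Yao et al [4] was studied by Hall et al [5] and Li and Hsing [6], who obtained root-$n$ eigenvalues under second-order differentiability. Zhou et al [7] treated diverging indices, and Yan and Yao [8] found minimax $L^2$ rates for eigenfunctions under a uniform design. The closest efficiency result is that of Zhou et al [9], who used a quasi-likelihood to estimate linear functionals of smooth mean and covariance functions. To our knowledge, this literature determines neither the smoothness needed for root-$n$ estimation of eigencomponents under an unknown sparse design, nor the smallest variance when the law of the curves is unspecified.

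This article addresses both questions. We consider a fixed number $N\ge2$ of noisy measurements per curve at independent random times, under the moment, density and eigengap conditions of Section 2.1. Put $\alpha=s+\min(s,\beta)$, where $s$ and $\beta$ are the Hölder exponents of the covariance kernel and the design densities.

1. With a new estimator, and truncation to $L$ bins per curve, the bounds in (1) become $O_p(n^{-1/2})$ for the eigenvalue and the vector part of the PC. This holds for $n^{1/4}\le L\le n/\lceil\log n\rceil^{25}$, without marginal eigengaps or exact scores. The truncation error of these quantities is $O(L^{-\alpha})$.
2. If $\alpha>1/2$, we obtain normal limits about the untruncated parameters, with consistent variance estimators. The variance equals the semiparametric efficiency bound at nondegenerate Gaussian laws and on a nonparametric class of non-Gaussian laws.
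3. If $\alpha<1/2$, uniform root-$n$ estimation of the leading eigenvalue or its loadings is impossible.

Thus $s>1/2$ suffices with no continuity of the design densities, and $s>1/4$ suffices when $\beta\ge1/4$. The mean need not be smooth.

Several ideas are borrowed. Removing bias by U-statistics of growing order, including the bias from an inverse Gram matrix, comes from higher-order influence functions [10, 11]. Related constructions for matrix functionals appear in [12, 13]. Variance reduction by projection on an augmentation space follows Robins et al [14], and the use of a minorization condition to control a sum of subspaces follows Bickel et al [15]. Our impossibility proof adapts the mixture arguments of [16, 17].

Section 2 presents the model, the estimators and the theorems. Section 3 computes the efficiency bound in an example, and Section 4 discusses limitations. All proofs are in the Appendix.

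## 2 | METHODS

### 2.1 | Hybrid data with sparsely observed curves

Fix $K,p,m\ge1$ and $N\ge2$. Let $\mathbb T$ be the disjoint union of $K$ copies of $[0,1]$, with Lebesgue measure, and $p$ points of unit mass. Then $\mathcal H=L^2(\mathbb T)$ is the hybrid space of [1], with unit weight. We write $u_x\in\mathbb R^p$ for the vector part of $u$, and $(u\otimes v)h=\langle v,h\rangle u$. The norm $\|u\|_s$ is the maximum of $\|u\|_\infty$ and the $s$-Hölder constants of $u$ on the $K$ intervals.

The hybrid object $Z=(Y,X)$ is a measurable process on $\mathbb T$ with mean $\mu$, covariance kernel $\sigma$ and covariance operator $\mathcal K$. The eigenvalues of $\mathcal K$ are $\lambda_1\ge\lambda_2\ge\cdots$. We write $\lambda=\lambda_m$, and $\xi=(\psi,\theta)$ for the corresponding unit eigenvector. The reduced resolvent $\mathcal R$ equals $(\lambda-\mathcal K)^{-1}$ on $\xi^\perp$ and vanishes on $\xi$.

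Measurements are indexed by $a=(k,j)$, with $k\le K$ and $j\le N$. The time $T_a$ lies in the $k$th interval. We observe $n$ independent copies of

$$O=\{X,(T_a,U_a)_a\},\qquad U_a=Y(T_a)+\epsilon_a .$$

Let $0<s\le1$, $0\le\beta\le1$ and $B\ge1$. We use four conditions.

**C1.** There is a latent variable $\Omega$ that determines $Z$. Given $\Omega$, the pairs $(T_a,\epsilon_a)$ are independent, and identically distributed within each curve. Each $T_a$ is independent of $\Omega$, and $\mathrm E(\epsilon_a\mid\Omega,T_a)=0$.

**C2.** The times of curve $k$ have density $f_k$. Let $f$ equal $f_k$ on the $k$th interval and 1 at the $p$ points. Then $1/B\le f\le B$, $\sup_t\mathrm EZ(t)^4\le B$ and $\mathrm E(\epsilon_a^4\mid T_a)\le B$.

**C3.** $\sup_t\|\sigma(\cdot,t)\|_s\le B$ and $\|f\|_\beta\le B$.

**C4.** $\lambda_m-\lambda_{m+1}\ge1/B$ and, if $m>1$, $\lambda_{m-1}-\lambda_m\ge1/B$.

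Let $\mathcal P(s,\beta,B)$ be the resulting class of laws of $O$. Condition C1 permits heteroscedastic and subject-specific errors. When $\beta=0$, C3 imposes no continuity on $f$.

### 2.2 | Influence functions

Let $\vartheta$ be either $\lambda$ or $\langle u,\xi\rangle$, where $u$ is given and $\|u\|_s<\infty$. Every coordinate of $\theta$ has the second form. Put $v=\xi$ in the first case and $v=\mathcal Ru$ in the second.

A *selection* $J$ is a set containing one index $a$ from each curve. We write $\operatorname{Ave}_{J,J'}$ for the average over ordered pairs of disjoint selections. Define

$$r_J(v)=\sum_{a\in J}U_a\frac{v(T_a)}{f(T_a)}+v_x^TX-\langle v,\mu\rangle,$$

$$\varphi=\operatorname{Ave}_{J,J'}r_J(v)r_{J'}(\xi)-\frac1N\sum_a\frac{v\,\mathcal K\xi+\xi\,\mathcal Kv}{f}(T_a),\qquad \phi=\varphi-\mathrm E\varphi.\tag{2}$$

Since $\mathrm E\{r_{J'}(\xi)\mid\Omega\}=\langle\xi,Z-\mu\rangle$, for $a\in J$ the conditional mean of $r_J(v)r_{J'}(\xi)$ given $T_a$ is $(v\mathcal K\xi/f)(T_a)$ plus a constant. The case $a\in J'$ is analogous. Hence $\mathrm E(\phi\mid T_a)=0$ for every $a$.

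Let $O_{-a}$ be $O$ with $(T_a,U_a)$ deleted. By C1, $T_a$ is independent of $O_{-a}$, and this restriction can be used to reduce variance. Let $\mathcal A_a$ consist of the square integrable functions $b(T_a,O_{-a})$ with $\mathrm E(b\mid O_{-a})=0$. Define

$$\mathcal A=\overline{\textstyle\sum_a\mathcal A_a},\qquad \phi^*=\phi-\operatorname{proj}(\phi\mid\mathcal A),\qquad V=\mathrm E\phi^{*2},\tag{3}$$

where proj denotes orthogonal projection in $L^2(P)$.

Enumerate as $b_1,b_2,\ldots$ the products

$$\{1(T_a\in I)-P(T_a\in I)\}\{1(O_{-a}\in I')-P(O_{-a}\in I')\},\tag{4}$$

over all $a$, rational intervals $I$ and rational boxes $I'$. Their closed span $\mathcal A_0$ is orthogonal to every function of a single time. Moreover, $\mathcal A$ is the sum of $\mathcal A_0$ and the spaces of centered functions of a single time. Therefore $\operatorname{proj}(\phi\mid\mathcal A)=\operatorname{proj}(\phi\mid\mathcal A_0)$.

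### 2.3 | Estimation

Divide each interval into $L$ equal bins, and let $\mathcal H_L\subset\mathcal H$ consist of the elements that are constant on bins. Let $\Pi u$ equal $\int_Iuf/\int_If$ on each bin $I$, with the vector part unchanged. The truncated object $\Pi Z$ has covariance $\tilde{\mathcal K}=\Pi\mathcal K\Pi^T$. Its $m$th eigencomponents and reduced resolvent are denoted by $\tilde\lambda$, $\tilde\xi=(\tilde\psi,\tilde\theta)$ and $\tilde{\mathcal R}$.

Set aside two pilot samples of size $n_0=\lfloor n^{1/2}\rfloor$. We continue to write $n$ for the size of the remaining main sample, which changes no limit. Put $\ell=\lceil\log n\rceil$. The estimators are built in four steps.

**Step 1 (binning).** Let $\delta_t$ be $L$ times the indicator of the bin containing $t$, and let $e\in\mathcal H_L$ be the positive constant function of unit norm. For each subject put

$$S_J=X+\sum_{a\in J}U_a\delta_{T_a},\qquad A=\operatorname{Ave}_{J,J'}S_J\otimes S_{J'},\qquad M=(\operatorname{Ave}_JS_J)\otimes e .$$

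Let $H$ be multiplication by $N^{-1}\sum_a\delta_{T_a}$ on the functional part and the identity on the vector part. Write $\mathbf W=(A,H,M,M^T)$ and $\mathbf w=\mathrm E\mathbf W$. The operator $F=w_2$ is multiplication by the bin averages of $f$, and $\mathrm E(S_J\mid\Omega)=F\Pi Z$. Consequently

$$\tilde{\mathcal K}=w_2^{-1}(w_1-w_3w_4)w_2^{-1},\qquad \Pi\mu=w_2^{-1}w_3e.\tag{5}$$

**Step 2 (pilot).** In the first pilot sample use $L_0=\lfloor n^{1/20}\rfloor$ bins, and substitute sample means in (5) and in $F$. This gives $\check{\mathcal K},\check\mu,\check f$, and hence $\check\lambda,\check\xi,\check v$. Let $\xi^\circ$ be the orthogonal projection of $\check\xi$ on $\mathcal H_L$. Let $\check\varphi$ be the function $\varphi$ in (2) computed with these estimates.

**Step 3 (unbiased power iteration).** In noncommuting variables $x_1,\ldots,x_4$, define

$$\iota(x)=\frac1\ell\sum_{h=0}^{\ell^3-1}(1-x/\ell)^h,\qquad \kappa=\iota(x_2)(x_1-x_3x_4)\iota(x_2).$$

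For a scalar polynomial $g$, expand $g(\kappa)$ in monomials. Replace each monomial $x_{c_1}\cdots x_{c_d}$ by the average of $W_{i_1}^{(c_1)}\cdots W_{i_d}^{(c_d)}$ over distinct subjects $i_1,\ldots,i_d$ of the main sample. Call the result $[g]$. With $q(z)=\{1-(z-\check\lambda)^2/\ell\}^{\ell^3}$, set

$$\hat\lambda=\frac{\langle\xi^\circ,[zq^2]\xi^\circ\rangle}{\langle\xi^\circ,[q^2]\xi^\circ\rangle},\qquad \hat\xi=(\hat\psi,\hat\theta)=\frac{[q]\xi^\circ}{\langle\xi^\circ,[q^2]\xi^\circ\rangle^{1/2}}.\tag{6}$$

Let $\hat\vartheta$ be $\hat\lambda$ or $\langle u,\hat\xi\rangle$, as appropriate.

**Step 4 (variance reduction).** Let $\check{\mathbf b}$ be $\mathbf b=(b_1,\ldots,b_\ell)^T$ with the probabilities in (4) estimated from the second pilot sample. Let $\check{\mathbf c}$ minimize the mean of $(\check\varphi-\mathbf c^T\check{\mathbf b})^2$ over that sample plus $\|\mathbf c\|^2/\ell$. Let $\hat{\mathbf b}$ contain the main-sample covariances, with divisor $n$, of the corresponding pairs of indicators. The final estimator is

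$$\hat\vartheta^*=\hat\vartheta-\check{\mathbf c}^T\hat{\mathbf b}.$$

Its variance estimator $\hat V$ is the main-sample variance of $\check\varphi-\check{\mathbf c}^T\check{\mathbf b}$.

An estimator is set to zero when its formula is undefined. Eigenvectors are identified only up to sign, so we align $\check\xi$ and $\tilde\xi$ with $\xi$ when stating results. None of the steps uses $s$, $\beta$ or $B$.

### 2.4 | Asymptotic results

We separate approximation error from estimation error. Recall that $\alpha=s+\min(s,\beta)$.

**Theorem 1.** *Uniformly over $\mathcal P(s,\beta,B)$, for all sufficiently large $L$,*

$$|\tilde\lambda-\lambda|\le CL^{-\alpha},\qquad |\langle u,\tilde\xi-\xi\rangle|\le C\|u\|_sL^{-\alpha},\qquad \|\tilde\xi-\xi\|\le CL^{-s}.$$

The next theorem replaces (1).

**Theorem 2.** *Let $n^{1/4}\le L\le n/\ell^{25}$. Uniformly over $\mathcal P(s,\beta,B)$ and over nonrandom orthogonal projections $\Gamma$ of finite rank $r$,*

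$$|\hat\lambda-\tilde\lambda|+\|\hat\theta-\tilde\theta\|=O_p(n^{-1/2}),\qquad \|\Gamma(\hat\xi-\tilde\xi)\|=O_p\{(r/n)^{1/2}\}.$$

The whole PC can therefore be estimated with error

$$\|\Gamma\hat\xi-\xi\|=O_p\{(r/n)^{1/2}+\|\xi-\Gamma\xi\|+L^{-s}\}.$$

Taking the largest permitted $L$, and projecting on step functions with about $n^{1/(2s+1)}$ bins, gives the one-dimensional smoothing rate $n^{-s/(2s+1)}$.

To state the main theorem, call $(P_t)_{t\ge0}$ a *path* if $P_0=P$, it is differentiable in quadratic mean at $t=0$, and it stays in $\mathcal P(s,\beta,B')$ for some $B'$ and all small $t$. An estimator $\vartheta_n$ is *regular* if $\sqrt n\{\vartheta_n-\vartheta(P_{1/\sqrt n})\}$ has the same limit law under $P_{1/\sqrt n}$ for every path. Efficiency is proved at laws satisfying either of the following conditions.

**E1.** $Z$ is Gaussian, $\operatorname{Cov}(X)$ is nonsingular, and the errors are independent $N(0,\sigma_\epsilon^2)$ variables, independent of $Z$ and the times, with $\sigma_\epsilon>0$.

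**E2.** Each $U_a$ has a conditional density given the other entries of $O$. On every bounded interval, this density is bounded below by a positive constant that does not depend on those entries.

Condition E2 holds, for example, when the curves are uniformly bounded and the errors are independent of everything else and have a positive continuous density.

**Theorem 3.** *Let $\alpha>1/2$ and $L=\lfloor n/\ell^{25}\rfloor$.*

*(a) Uniformly over $\mathcal P(s,\beta,B)$, $\hat\vartheta^*-\vartheta=O_p(n^{-1/2})$.*

*(b) At every $P\in\mathcal P(s,\beta,B)$, the estimator $\hat\vartheta^*$ is regular, $\hat V\to V$ in probability, and*

$$\sqrt n(\hat\vartheta^*-\vartheta)=n^{-1/2}\sum_{i=1}^n\phi^*(O_i)+o_p(1)\ \xrightarrow{d}\ N(0,V).$$

*(c) Suppose that $P$ also satisfies E1 or E2. Then, for every estimator $\vartheta_n$ and every nonnegative loss $\mathcal L(x)$ that is a nondecreasing function of $|x|$,*

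$$\sup_{\mathcal I}\liminf_{n\to\infty}\max_{(P_t)\in\mathcal I}\mathrm E_{P_{1/\sqrt n}}\mathcal L\big[\sqrt n\{\vartheta_n-\vartheta(P_{1/\sqrt n})\}\big]\ge \mathrm E\,\mathcal L\{N(0,V)\},\tag{7}$$

*where $\mathcal I$ ranges over finite sets of paths. The estimator $\hat\vartheta^*$ attains equality for bounded continuous $\mathcal L$. The limit law of every regular estimator is a convolution of $N(0,V)$ with another law.*

Part (b) also gives joint normality of the eigenvalue and all vector loadings. When $V>0$, it justifies the usual Wald intervals. The same estimator is efficient under E1 and E2, and it remains valid when neither holds.

The last theorem shows that the threshold $1/2$ cannot be lowered.

**Theorem 4.** *Let $\alpha<1/2$, $m=1$, and let $B$ exceed an absolute constant. There is $c>0$ such that*

$$\liminf_{n\to\infty}\inf_{\vartheta_n}\sup_{P\in\mathcal P(s,\beta,B)}P\{|\vartheta_n-\lambda|\ge cn^{-2\alpha/(1+2\alpha)}\}\ge1/4 .$$

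*The same holds with $\lambda$ replaced by the absolute value of the first coordinate of $\theta$. Since $2\alpha/(1+2\alpha)<1/2$, neither quantity has a uniformly root-$n$ consistent estimator.*

## 3 | AN EXAMPLE

Let $K=p=m=1$, $f=1$ and $Z=\rho\xi$, where $\rho\sim N(0,\lambda)$, $\psi$ is Lipschitz and $\theta\ne0$. Take errors as in E1 and $\vartheta=\lambda$. Then $\rho=X/\theta$ is a function of the vector part, and

$$r_j(\xi)=\rho+\psi(T_j)\epsilon_j+\rho w_j,\qquad w_j=\psi(T_j)^2-\|\psi\|^2 .$$

Every term of $\phi$ containing a factor $w_j$ belongs to $\mathcal A$. What remains is

$$\phi^*=\operatorname{Ave}_{j\ne j'}\{\rho+\psi(T_j)\epsilon_j\}\{\rho+\psi(T_{j'})\epsilon_{j'}\}-\lambda .$$

Indeed, its conditional mean given $(T_j,O_{-j})$ does not depend on $T_j$, so it is orthogonal to $\mathcal A$. With $\tau=\sigma_\epsilon^2\|\psi\|^2$,

$$V=2\lambda^2+\frac{4\lambda\tau}{N}+\frac{2\tau^2}{N(N-1)}.$$

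As the noise vanishes, $V$ tends to the complete-data variance $2\lambda^2$, even when $N=2$.

By contrast, $\phi-\phi^*$ contains the orthogonal component $2(\rho^2-\lambda)N^{-1}\sum_jw_j$. Omitting Step 4 therefore increases the variance by at least $8\lambda^2\operatorname{Var}\{\psi(T_1)^2\}/N$. This is unbounded as $\psi$ becomes localized with $\|\psi\|$ fixed, while $V$ does not change. The gain from Step 4 can thus be an arbitrarily large factor.

## 4 | CONCLUSION

Under C1–C4, two noisy measurements per curve suffice for root-$n$ inference on hybrid eigenvalues and vector loadings when $s+\min(s,\beta)>1/2$. The threshold is sharp for the leading component, and the variance (3) is optimal under E1 or E2.

The results are asymptotic. The logarithmic tuning constants were chosen for the proofs, and the U-statistics are expensive to compute, so we make no claim about performance at practical sample sizes. We have not treated growing $m$ or $p$, informative or shared measurement times, or prediction of individual scores. The boundary $\alpha=1/2$, the exact rate below it, and efficiency outside E1 and E2 are not settled here.

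## APPENDIX: PROOFS

The positive constants $C,c$ depend only on $s,\beta,B,K,N,p,m$, except in Sections A.3–A.5, where they may also depend on $u$ and on the law or path considered. Throughout, $n$ and $L$ are sufficiently large.

### A.1 | Proof of Theorem 1

By C3, $\|\mathcal Kh\|_s\le C\|h\|$. The identities

$$\lambda\xi=\mathcal K\xi,\qquad \lambda\mathcal Ru=u-\langle u,\xi\rangle\xi+\mathcal K\mathcal Ru\tag{A1}$$

give $\|\xi\|_s\le C$ and $\|\mathcal Ru\|_s\le C\|u\|_s$.

Put $\Pi'=\Pi-I$. Then $\|\Pi'\|\le C$, $\|\Pi'h\|_\infty\le\|h\|_sL^{-s}$, and $\int_I(\Pi'h)f=0$ on every bin. The oscillation of $h'/f$ on a bin is at most $C\|h'\|_sL^{-\min(s,\beta)}$. Subtracting a constant from $h'/f$ on each bin therefore yields

$$|\langle h',\Pi'h\rangle|\le C\|h'\|_s\|h\|_sL^{-\alpha}.\tag{A2}$$

The perturbation $\Delta=\tilde{\mathcal K}-\mathcal K=\Pi'\mathcal K+\mathcal K\Pi'^T+\Pi'\mathcal K\Pi'^T$ has norm at most $CL^{-s}$. Under C4, the standard expansions at an isolated simple eigenvalue [18, Chapter 5] are

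$$\tilde\lambda-\lambda=\langle\xi,\Delta\xi\rangle+O(\|\Delta\|^2),\qquad \tilde\xi-\xi=\mathcal R\Delta\xi+O(\|\Delta\|^2).\tag{A3}$$

This proves the norm bound. For $v=\xi$ or $\mathcal Ru$,

$$\langle v,\Delta\xi\rangle=\lambda\langle v,\Pi'\xi\rangle+\langle\xi,\Pi'\mathcal Kv\rangle+\langle v,\Pi'\mathcal K\Pi'^T\xi\rangle .$$

By (A2), each term is at most $C\|v\|_sL^{-\alpha}$ in absolute value. Since $\alpha\le2s$, the other two bounds follow. ∎

### A.2 | Proof of Theorem 2

*The pilot.* The kernels of the pilot means of $A$ and $M$, and the diagonal of the pilot mean of $H$, take $O(L_0^2)$ values. Each has variance $O(L_0^2/n_0)$, so their largest error is $O_p(L_0^2n_0^{-1/2})=O_p(n^{-3/20})$. Binning changes $\sigma$ by at most $CL_0^{-s}$.

Hence, with probability tending to one uniformly, the kernel of $\check{\mathcal K}$ is within $n^{-c}$ of $\sigma$ everywhere, and $\check f$, $1/\check f$ and $\check\mu$ are bounded by $C$. By (A1), (A3) and Theorem 1, on this event

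$$|\check\lambda-\tilde\lambda|\le Cn^{-c},\qquad \|\xi^\circ\|_\infty+\|\tilde\xi\|_\infty\le C,\qquad c_0:=\langle\xi^\circ,\tilde\xi\rangle\to1 .$$

We condition on a pilot sample in this event.

For a matrix $G$ on $\mathcal H_L$, let $\|G\|_*$ be the larger of the sup-norm operator norms of $G$ and $G^T$. This norm is submultiplicative, and it dominates the $L^2$ operator norm by Schur's test. Complex matrices are allowed, with the inner product extended bilinearly. Put $\mathbf D_i=\mathbf W_i-\mathbf w$.

**Lemma 1.** *For nonrandom $u,h\in\mathcal H_L$ and $G_0,\ldots,G_d$, with $d\ge1$,*

$$\mathrm E\big|\langle u,G_0D_1^{(c_1)}G_1\cdots D_d^{(c_d)}G_dh\rangle\big|^2\le C^dL^{d-1}\|u\|^2\|h\|_\infty^2\prod_{i=0}^d\|G_i\|_*^2 .$$

*Proof.* Each component $W$ of $\mathbf W$ satisfies

$$\mathrm E|\langle u,Wh\rangle|^2\le C\|u\|^2\|h\|_\infty^2,\qquad \mathrm E\|W^Tu\|^2\le CL\|u\|^2.\tag{A4}$$

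To see this, note that $\langle u,Ah\rangle$ is a linear combination of boundedly many terms $U_aU_{a'}u(T_a)h(T_{a'})$ with $a\ne a'$, and similar terms involving $X$. Fourth moments given the times are bounded, and the times are independent. Its second moment is thus at most $C\|u\|^2\|h\|^2$. The same bound holds for $M$ and $M^T$. Summing over an orthonormal basis of $\mathcal H_L$ gives the second inequality for these three components.

For $H$, use $\langle u,Hh\rangle=N^{-1}\sum_au(T_a)h(T_a)+u_x^Th_x$, together with the bound $BL$ on the second moment of each diagonal entry.

Centering preserves (A4). Apply its first inequality to $\mathbf D_d$, conditionally on the other subjects. Then apply the second successively to $\mathbf D_{d-1},\ldots,\mathbf D_1$. ∎

For a noncommutative polynomial $Q$, expand $Q(\mathbf w+\mathbf y)$. In its part of degree $d$ in $\mathbf y$, label the occurrences of $\mathbf y$ from left to right. This defines a multilinear map $Q_d(\mathbf y_1,\ldots,\mathbf y_d)$. For $Q=g(\kappa)$, substituting $\mathbf W_i=\mathbf w+\mathbf D_i$ in each monomial gives

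$$[g]=\sum_{d\ge0}\ \operatorname{Ave}_{i_1,\ldots,i_d\ \mathrm{distinct}}Q_d(\mathbf D_{i_1},\ldots,\mathbf D_{i_d}).\tag{A5}$$

**Lemma 2.** *Let $g\in\{q,q^2,zq^2\}$, $Q=g(\kappa)$ and $\bar{\mathbf D}=n^{-1}\sum_i\mathbf D_i$. Then*

$$\mathrm E\big\langle u,\{[g]-Q_0-Q_1(\bar{\mathbf D})\}\xi^\circ\big\rangle^2\le C\|u\|^2/(n\ell).$$

*Proof.* Consider multilinear maps that are finite sums of words $G_0y_1^{(c_1)}G_1\cdots y_d^{(c_d)}G_d$. Let $|Q_d|$ be the infimum of $\sum\prod_i\|G_i\|_*$ over all such representations of $Q_d$. Under concatenation of words, the sequences $(Q_d)_{d\ge0}$ with

$$\|Q\|_{(t)}=\sum_dt^d|Q_d|<\infty$$

form a Banach algebra. The expansion $Q\mapsto(Q_d)$ preserves sums and products.

The components of $\mathbf w$ have bounded $*$-norms. For $t_0=1/(2B)$,

$$\|1-x_2/\ell\|_{(t_0)}\le1-1/(2B\ell).$$

Hence $\|\iota(x_2)\|_{(t_0)}\le2B$ and $\|\kappa\|_{(t_0)}\le C$. With $\mathcal K_0=\kappa(\mathbf w)$, it follows that $\|\kappa-\mathcal K_0\|_{(t)}\le Ct$ for $t\le t_0$.

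The operator $\mathcal K_0=\iota(F)F\tilde{\mathcal K}F\iota(F)$ is positive semidefinite and has a bounded kernel. Its spectrum lies in a fixed interval $[0,C_0]$. If $z$ is at distance at least $1/\ell$ from this interval, the identity

$$(z-\mathcal K_0)^{-1}=z^{-1}\{I+\mathcal K_0(z-\mathcal K_0)^{-1}\}$$

gives $\|(z-\mathcal K_0)^{-1}\|_*\le C\ell^2$, because $\mathcal K_0$ maps $L^2$ boundedly into $L^\infty$. For $t=c/\ell^2$ with $c$ small, a Neumann series then gives $\|(z-\kappa)^{-1}\|_{(t)}\le C\ell^2$ at all such $z$.

On the contour at distance exactly $1/\ell$, write $z-\check\lambda=x+\mathrm iy$. Then $|x|\le\sqrt\ell/2$ and $|y|\le1/\ell$. Factoring the difference of squares shows that

$$|1-(x+\mathrm iy)^2/\ell|\le(1-x^2/\ell)(1+4y^2/\ell),$$

so $|q(z)|\le\exp(4)$. Cauchy's formula in the Banach algebra now yields $\|Q\|_{(t)}\le C\ell^2$. Therefore $|Q_d|\le(C\ell^2)^{d+1}$.

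The terms of (A5) with $d\ge1$ are mutually orthogonal, completely degenerate U-statistics. The second moment of the $d$th is at most $\binom nd^{-1}\le(d/n)^d$ times that of its kernel. Also $\deg Q\le10\ell^6$. By Lemma 1, the required second moment is at most

$$C\|u\|^2\frac{\ell^4}{L}\sum_{d\ge2}\Big(\frac{C\ell^{10}L}{n}\Big)^d\le\frac{C\|u\|^2\ell^{24}L}{n^2}\le\frac{C\|u\|^2}{n\ell}.\qquad∎$$

*The linear term.* Let $\dot\kappa$ be the derivative at $\mathbf w$ of $x_2^{-1}(x_1-x_3x_4)x_2^{-1}$. Since $\iota(x)=x^{-1}\{1-(1-x/\ell)^{\ell^3}\}$, both $\mathcal K_0-\tilde{\mathcal K}$ and $\kappa_1-\dot\kappa$ have norm $O\{\exp(-c\ell^2)\}$. Such errors remain negligible after multiplication by any power of $n$. Put

$$\dot\lambda=\langle\tilde\xi,\dot\kappa(\bar{\mathbf D})\tilde\xi\rangle,\qquad \dot\xi=\tilde{\mathcal R}\dot\kappa(\bar{\mathbf D})\tilde\xi .$$

Lemma 1 with $d=1$ gives $\mathrm E\dot\lambda^2\le C/n$ and $\mathrm E\langle u,\dot\xi\rangle^2\le C\|u\|^2/n$.

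In an eigenbasis of a symmetric matrix, the derivative of $g$ multiplies each entry by the divided difference of $g$ at the two corresponding eigenvalues [19, Theorem V.3.3]. On the part of $[0,C_0]$ at distance at least $1/(4B)$ from $\check\lambda$, both $g$ and $g'$ are $O\{\exp(-c\ell^2)\}$. So only divided differences involving the $m$th eigenvalue contribute. Together with Lemma 2, this gives

$$[g]\xi^\circ=\{c_0g(\tilde\lambda)+c_0g'(\tilde\lambda)\dot\lambda+g(\tilde\lambda)\langle\dot\xi,\xi^\circ\rangle\}\tilde\xi+c_0g(\tilde\lambda)\dot\xi+\varepsilon_g,\tag{A6}$$

where $\mathrm E\langle u,\varepsilon_g\rangle^2\le C\|u\|^2/(n\ell)$ for every $u$.

We have $q(\tilde\lambda)\to1$ and $q'(\tilde\lambda)\to0$, and hence

$$\langle\xi^\circ,[g]\xi^\circ\rangle=c_0^2g(\tilde\lambda)\Big\{1+\frac{g'(\tilde\lambda)}{g(\tilde\lambda)}\dot\lambda+\frac2{c_0}\langle\dot\xi,\xi^\circ\rangle\Big\}+o_p(n^{-1/2}).$$

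For $g=q^2$, the square root of this expression agrees, up to $o_p(n^{-1/2})$, with the coefficient of $\tilde\xi$ in (A6) for $g=q$. Substitution in (6) gives, uniformly,

$$\hat\lambda-\tilde\lambda=\dot\lambda+o_p(n^{-1/2}),\qquad \|\Gamma(\hat\xi-\tilde\xi-\dot\xi)\|=o_p\{(r/n)^{1/2}\}.\tag{A7}$$

Here the second moment bounds have been summed over an orthonormal basis of the range of $\Gamma$. The same summation gives $\mathrm E\|\Gamma\dot\xi\|^2\le Cr/n$. Taking $\Gamma$ to be the projection on $\mathbb R^p$ gives the statement for $\hat\theta$. ∎

### A.3 | Proof of Theorem 3: rate and limit law

Since $\alpha>1/2$, we have $L^{-\alpha}=o(n^{-1/2})$. Theorems 1 and 2 give $\hat\vartheta-\vartheta=O_p(n^{-1/2})$ uniformly.

Let $\tilde v$ be $\tilde\xi$ or $\tilde{\mathcal R}u_L$, where $u_L$ is the orthogonal projection of $u$ on $\mathcal H_L$. Differentiating (5) shows that $\dot\kappa(\mathbf D)$ is the centered version of

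$$\operatorname{Ave}_{J,J'}(F^{-1}S_J-\Pi\mu)\otimes(F^{-1}S_{J'}-\Pi\mu)-F^{-1}H\tilde{\mathcal K}-\tilde{\mathcal K}HF^{-1}.$$

Thus $\langle\tilde v,\dot\kappa(\mathbf D)\tilde\xi\rangle$ is the centered function (2), computed with $\tilde v,\tilde\xi,\tilde{\mathcal K},\Pi\mu$ and the bin averages of $f$.

At a fixed $P$, all the functions on $\mathbb T$ that enter this formula converge in $L^2$ to their untruncated versions. They are uniformly bounded, by C2 and (A1). Bounded conditional fourth moments then give convergence to $\phi$ in $L^2(P)$. Writing $\mathbb P_n$ for the main-sample average, (A7) yields

$$\hat\vartheta-\vartheta=\mathbb P_n\phi+o_p(n^{-1/2}).\tag{A8}$$

The same argument gives $\|\check\varphi-\varphi\|_{L^2(P)}\to0$ in probability. Also $\|\check\varphi\|_{L^2(P)}\le C$ on the pilot event, uniformly in $P$.

For $\chi\in L^2(P)$, let $\mathbf c(\chi)$ minimize $\mathrm E(\chi-\mathbf c^T\mathbf b)^2+\|\mathbf c\|^2/\ell$, and put $\Lambda_\ell\chi=\mathbf c(\chi)^T\mathbf b$. The map $\Lambda_\ell$ is a linear contraction, and $\|\mathbf c(\chi)\|^2\le\ell\,\mathrm E\chi^2$. Comparing the minimum with the value at any fixed finite combination of the $b_h$ shows that $\Lambda_\ell\chi\to\operatorname{proj}(\chi\mid\mathcal A_0)$.

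Each entry of the normal equations in Step 4 has mean absolute error $O(n_0^{-1/2})$, and the inverse matrices have norm at most $\ell$. Therefore

$$\|\check{\mathbf c}-\mathbf c(\check\varphi)\|=O_p(\ell^Cn_0^{-1/2}).$$

It follows that $\|\check{\mathbf c}^T\mathbf b\|_{L^2(P)}=O_p(1)$ uniformly. At a fixed $P$, $\check{\mathbf c}^T\mathbf b$ converges to $\phi-\phi^*$ in $L^2(P)$, in probability.

Each entry of $\mathbb P_n\mathbf b-\hat{\mathbf b}$ is a product of two centered sample means. Hence

$$\check{\mathbf c}^T\hat{\mathbf b}=\mathbb P_n\check{\mathbf c}^T\mathbf b+O_p(\ell^C/n).$$

Since $\mathrm E\mathbf b=0$, Chebyshev's inequality given the pilots proves (a) and, with (A8), the expansion in (b).

Finally, $\|\check{\mathbf c}^T(\check{\mathbf b}-\mathbf b)\|_\infty=o_p(1)$. So $\check\varphi-\check{\mathbf c}^T\check{\mathbf b}$ converges in $L^2(P)$, in probability, to $\phi^*+\mathrm E\varphi$. Markov's inequality and the law of large numbers give $\hat V\to V$.

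### A.4 | Proof of Theorem 3: regularity

Let $(P_t)$ be a path with score $\gamma$, and mark its parameters by the subscript $t$. Its Hellinger distance from $P$ is $O(t)$, so for every $\chi$,

$$|\mathrm E_t\chi-\mathrm E\chi|\le Ct(\mathrm E_t\chi^2+\mathrm E\chi^2)^{1/2}.$$

Apply this to $h(T_a)$, $U_ah(T_a)$, $U_aU_{a'}h(T_a,T_{a'})$ with $a\ne a'$, and their analogues involving $X$. By duality and C2, the differences $f_t-f$, $\mu_t-\mu$ and $\sigma_t-\sigma$ are $O(t)$ in $L^2$. By (A3),

$$\vartheta(P_t)-\vartheta(P)=\langle v,(\mathcal K_t-\mathcal K)\xi\rangle+O(t^2).$$

With $\omega=f_t/f$, conditional independence gives

$$\mathrm E_t\{r_J(v)r_{J'}(\xi)\}=\langle\omega v,\mathcal K_t(\omega\xi)\rangle+\langle v,\omega\mu_t-\mu\rangle\langle\xi,\omega\mu_t-\mu\rangle .$$

The last product is $O(t^2)$. The mean of the subtracted sum in (2) changes by $\langle(\omega-1)v,\mathcal K\xi\rangle+\langle\mathcal Kv,(\omega-1)\xi\rangle$, which cancels the terms linear in $\omega-1$. Thus

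$$\mathrm E_t\phi=\vartheta(P_t)-\vartheta(P)+O(t^2).$$

Since $\mathrm E_t\phi^2$ is bounded, differentiability in quadratic mean gives $\mathrm E_t\phi/t\to\mathrm E(\phi\gamma)$.

Under $P_t$, the time $T_a$ is still independent of $O_{-a}$. Hence $\mathrm E_tb_h=O(t^2)$, and so $\gamma\perp\mathcal A_0$. We conclude that

$$\{\vartheta(P_t)-\vartheta(P)\}/t\to\mathrm E(\phi^*\gamma).\tag{A9}$$

Regularity follows from (A9), the expansion in (b) and Le Cam's third lemma.

### A.5 | Proof of Theorem 3: efficiency

We use the following result [20, Theorems 25.20 and 25.21]. Suppose that (A9) holds for a family of one-sided paths whose scores form a convex cone, and that $\phi^*$ lies in the closed linear span $\mathcal S$ of those scores. Then (7) and the convolution statement hold. Equality in (7) for $\hat\vartheta^*$ and bounded continuous losses follows from regularity.

We construct such a family with $f$ held fixed. Its scores are then orthogonal to functions of a single time and, by Section A.4, to $\mathcal A_0$. Thus $\mathcal S\perp\mathcal A$. Put

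$$b=\phi-\operatorname{proj}(\phi\mid\mathcal S).$$

It suffices to prove that $b\in\mathcal A$, for then $\phi^*=\operatorname{proj}(\phi\mid\mathcal S)$. Both $\phi$ and the scores have mean zero and are invariant under permutations of the measurements within each curve. The same is therefore true of $b$.

*Under E1.* Use the paths

$$Z_t=Z+th_0+\sqrt t\sum_{\nu\ge1}\zeta_\nu h_\nu,$$

with finitely many Lipschitz $h_\nu$ and independent standard normal $\zeta_\nu$. They satisfy C1–C4 with a larger constant.

Let $G$ be the vector with entries $U_a-\mu(T_a)$ and $X-\mu_x$. Let $T_i\in\mathbb T$ be the location of its $i$th entry, which is nonrandom for a coordinate of $X$. Given the times $T$, we have $G\sim N(0,\Sigma)$. The eigenvalues of $\Sigma$ are bounded above and away from zero, and $\Sigma_{ii'}$ depends only on $(T_i,T_{i'})$.

The paths change the conditional mean and covariance linearly in $t$. They are therefore differentiable in quadratic mean, and their scores form a convex cone. The scores and $\phi$ lie in the closed space of polynomials of degree at most two in $G$ with square integrable coefficients depending on $T$. Hence

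$$b=c(T)+\sum_ic_i(T)G_i+\sum_{i,i'}c_{ii'}(T)(G_iG_{i'}-\Sigma_{ii'}),$$

with $c_{ii'}=c_{i'i}$ and $\mathrm Ec=0$. Orthogonality to the scores, followed by polarization, gives

$$\sum_i\mathrm E\{c_ih(T_i)\}=0,\qquad \sum_{i,i'}\mathrm E\{c_{ii'}h(T_i)h'(T_{i'})\}=0$$

for all Lipschitz $h,h'$.

The second identity says that the signed measures $\mathrm E[c_{ii'}1\{(T_i,T_{i'})\in\cdot\}]$ on $\mathbb T^2$ sum to zero. Pairs $(i,i')$ in the same permutation orbit give equal measures. Different orbits give mutually singular measures. In particular, within one curve, $i=i'$ gives a measure on the diagonal, whereas $i\ne i'$ gives an absolutely continuous one. Thus $\mathrm E(c_{ii'}\mid T_i,T_{i'})=0$. In the same way, $\mathrm E(c_i\mid T_i)=0$.

Revealing the remaining times one at a time writes $c_{ii'}$ as a sum of martingale differences indexed by $a\notin\{i,i'\}$. The $a$th difference integrates to zero over $T_a$. Its product with $G_iG_{i'}-\Sigma_{ii'}$ does not involve $U_a$, and so belongs to $\mathcal A_a$. The terms $c_iG_i$ and $c$ are treated identically. Hence $b\in\mathcal A$.

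*Under E2.* Replace $U_a$ by $U_a-\mu(T_a)$. This preserves E2 and the spaces $\mathcal A_a$. Call a conditional density $\pi(y\mid t)$ *admissible* if it is bounded, is supported in a bounded set, and has a mean that is Lipschitz in $t$.

Choose an admissible $\pi_k$ for each curve, and a bounded set $\mathcal X$ with $P(X\in\mathcal X)>0$. Define a law $P'$ as follows. Draw $X$ from its law conditioned on $\mathcal X$. Independently, draw the pairs $(T_{kj},U_{kj})$ independently with densities $f_k(t)\pi_k(y\mid t)$. This law satisfies C1, with nonrandom curves that differ from $\mu$ by Lipschitz functions.

By E2 and the chain rule, the joint density of the $U_a$ given $(X,T)$ is bounded below on compact sets. So $dP'/dP$ is bounded. Finite mixtures

$$P_t=P+t\sum_\nu c_\nu(P'_\nu-P),\qquad c_\nu\ge0,$$

are therefore differentiable in quadratic mean, and their scores form a convex cone. They satisfy C1, with the mixture label included in $\Omega$. They satisfy C2–C4 for small $t$, because the differences between component means are Lipschitz.

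Orthogonality of $b$ to the scores says that $\mathrm E_{P'}b=0$ for every such $P'$. Admissible densities form a convex set and $b$ is symmetric within curves. Polarization thus gives

$$\int b\,1_{\mathcal X}(x)\prod_a\{\pi_a(y_a\mid t_a)f(t_a)\,dy_a\,dt_a\}\,dP_X(x)=0\tag{A10}$$

with a separate $\pi_a$ for each $a$. By multilinearity, each $\pi_a$ may be any linear combination of admissible densities.

Let $\pi_0$ be the uniform density on $[0,1]$, and define

$$\mathcal M_a\chi=\int\chi\,\pi_0(y_a)\,dy_a,\qquad \mathcal Q_a\chi=\mathcal M_a\chi-\int(\mathcal M_a\chi)f(t_a)\,dt_a .$$

By E2, $(\mathcal M_a\chi)^2\le C\,\mathrm E(\chi^2\mid T_a,O_{-a})$. Hence $\mathcal Q_a$ is a bounded map from $L^2(P)$ into $\mathcal A_a$. These maps commute, since they act on different variables.

Let $h$ be Lipschitz with values in $[0,1]$, and let $\pi(y)$ be a bounded density with bounded support. In the variables $(t_a,y_a)$, integrating $(I-\mathcal Q_a)\chi$ against $h\pi f$ is the same as integrating $\chi$ against

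$$\Big\{h(\pi-\pi_0)+\pi_0\int hf\Big\}f .$$

The expression in braces is a linear combination of the admissible densities $h\pi+(1-h)\pi_0$ and $\pi_0$. By (A10), $\prod_a(I-\mathcal Q_a)b$ therefore integrates to zero against every product $1_{\mathcal X}\prod_ah_a\pi_af$. This function is locally integrable, so it vanishes almost everywhere. Ordering the indices and telescoping gives

$$b=\sum_a\mathcal Q_a\prod_{a'<a}(I-\mathcal Q_{a'})b\in\mathcal A .$$

This completes the proof of Theorem 3. ∎

### A.6 | Proof of Theorem 4

Let $\zeta$ be a fair sign, $X=(\zeta,0,\ldots,0)^T$ and $Y^{(1)}=\zeta g$, with $|g|<1$. Let each $U_{1j}$ be a sign with conditional mean $Y^{(1)}(T_{1j})$. The other curves and their errors are zero, and their times are uniform. Then $\mathcal K$ has rank one,

$$\lambda=1+\int g^2,\qquad |\theta_1|=\lambda^{-1/2}.$$

The informative part of the data consists of $nN$ independent pairs $(T,\zeta U)$. Their density is $f_1(t)\{1+yg(t)\}$ with respect to a uniform time and a fair sign $y$.

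Divide $[0,1]$ into $L$ equal cells, with $L$ to be chosen. On cell $I$ put $w(t)=\varsigma_I\sin(2\pi Lt)$, where the $\varsigma_I$ are independent fair signs. Let $\delta=L^{-s}/16$. Let $\eta=L^{-\beta}/4$ if $\beta\le s$, and $\eta=0$ otherwise. We compare two mixtures over the signs. Both have $f_1=1+\eta w$, and their regression functions are

$$g_0=\tfrac12,\qquad g_1=\tfrac12+\delta w/f_1 .$$

The functions $w$ and $w/f_1$ are bounded and have Lipschitz constants $O(L)$. Hence all these laws lie in $\mathcal P(s,\beta,B)$ once $B$ exceeds an absolute constant.

Since $\int w=0$,

$$\int g_1^2-\int g_0^2=\delta\int\frac{w^2}{f_1}\Big(\frac{\delta}{f_1}-\eta\Big).$$

Either $\eta=0$ or $\delta/f_1\le\eta/3$. In both cases the absolute value is at least $c\delta(\delta+\eta)\ge cL^{-\alpha}$. Thus $\lambda$ and $|\theta_1|$ are each separated by $cL^{-\alpha}$ between the two mixtures.

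Every cell has probability $1/L$ under every law considered. Given the allocation of observations to cells, the cells are independent under either mixture. Consider a cell containing $\nu$ observations. Relative to the law with $f_1=1$ and $g=1/2$, its two likelihoods are

$$p_0=\mathrm E_\varsigma\prod_{i=1}^\nu(1+\varsigma x_i),\qquad p_1=\mathrm E_\varsigma\prod_{i=1}^\nu\{1+\varsigma(x_i+x_i')\},$$

where $|x_i|\le\eta$ and $|x_i'|\le2\delta$. Only products with an even number of factors survive the expectation. Hence

$$|p_1-p_0|\le C^\nu\delta(\delta+\eta)1(\nu\ge2),\qquad p_0\ge(3/4)^\nu .$$

The count $\nu$ is binomial with parameters $nN$ and $1/L$. If $L\ge nN$, then $\mathrm E\{C^\nu1(\nu\ge2)\}=O(n^2/L^2)$. By subadditivity over cells, the squared Hellinger distance between the mixtures is at most

$$CL(n/L)^2\delta^2(\delta+\eta)^2\le Cn^2L^{-1-2\alpha}.$$

Take $L=\lceil C'n^{2/(1+2\alpha)}\rceil$. Since $\alpha<1/2$, this exceeds $nN$ for large $n$. For $C'$ large, the total variation distance is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. Every estimator therefore errs by at least half the separation, with probability at least $1/4$, under one of the component laws. The separation is at least $cL^{-\alpha}$, which is of order $n^{-2\alpha/(1+2\alpha)}$. ∎

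## REFERENCES

1. Jang JH. Principal component analysis of hybrid functional and vector data. *Stat Med*. 2021. doi:10.1002/sim.9117.
2. Happ C, Greven S. Multivariate functional principal component analysis for data observed on different (dimensional) domains. *J Am Stat Assoc*. 2018;113:649-659.
3. Dauxois J, Pousse A, Romain Y. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *J Multivar Anal*. 1982;12:136-154.
4. Yao F, Müller HG, Wang JL. Functional data analysis for sparse longitudinal data. *J Am Stat Assoc*. 2005;100:577-590.
5. Hall P, Müller HG, Wang JL. Properties of principal component methods for functional and longitudinal data analysis. *Ann Stat*. 2006;34:1493-1517.
6. Li Y, Hsing T. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann Stat*. 2010;38:3321-3351.
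7. Zhou H, Wei D, Yao F. Theory of functional principal component analysis for discretely observed data. *Ann Stat*. 2025.
8. Yan S, Yao F. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228; 2026.
9. Zhou L, Lin H, Liang H. Efficient estimation of the nonparametric mean and covariance functions for longitudinal and sparse functional data. *J Am Stat Assoc*. 2018;113:1550-1564.
10. Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS; 2008:335-421.
11. Liu L, Mukherjee R, Newey WK, Robins JM. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577; 2017.
12. Kong W, Valiant G. Spectrum estimation from samples. *Ann Stat*. 2017;45:2218-2247.
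13. Chang W, Kuchibhotla AK. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470; 2026.
14. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *J Am Stat Assoc*. 1994;89:846-866.
15. Bickel PJ, Ritov Y, Wellner JA. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Ann Stat*. 1991;19:1316-1346.
16. Bickel PJ, Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*. 1988;50:381-393.
17. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron J Stat*. 2009;3:1305-1321.
18. Hsing T, Eubank R. *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley; 2015.
19. Bhatia R. *Matrix Analysis*. Springer; 1997.
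20. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press; 1998.
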